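# Two Unicast Sessions Are Universal for Memoryless Scalar Linear Network Coding with Delay

Claude

*Autonomous unpublished manuscript*

*Abstract*—In an acyclic network without delay, a single-link cut condition decides whether two unicast sessions can each have rate one, and binary codes suffice. We study this question when the links have integer delays and the intermediate nodes use memoryless scalar linear coding. The terminals may use arbitrary block codes. We show that every finite system of polynomial difference equations with integer coefficients is encoded by a two-session network with min-cuts equal to 1. Solutions of the system correspond to codes of rate $(1,1)$ with the same field and period. It follows that time-invariant local encoding kernels, and hence the transform approach, can lose half of the sum rate. With time-varying kernels, the field size and period needed for rate exactly $(1,1)$ can be a tower of exponentials of height $m$ in a network with $O(m^4)$ links. When only the characteristic of the field is fixed, achievability of $(1,1)$ is decidable, but not in elementary time. In the same setting, it is undecidable whether a third session can have positive rate while the first two keep rate one.

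## I. INTRODUCTION

Koetter and Médard [1] reduced the existence of a scalar linear network code to a finite system of polynomial conditions, both with and without link delays. Bavirisetti, Abhinav, Prasad and Rajan [2] studied networks with delay whose intermediate nodes have no memory. For time-invariant local encoding kernels (LEKs), they used a finite-field Fourier transform to turn such a network into parallel instantaneous networks. For three unicast sessions of min-cut 1 with time-varying LEKs, they gave a Nullstellensatz test for alignment over $\overline{\mathbb F}_p$. That test concerns one block length at a time. The extended version [3] treats general rate triples and adds LEKs that change from block to block.

We ask how far this programme can be taken. How much rate can time-invariant LEKs lose? How complicated must time-varying LEKs be? Can the tests be freed from the block length?

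For two sessions of rate one, the delay-free theory suggests easy answers. Wang and Shroff [4] and Shenvi and Dey [5] characterized this case by graph conditions, and binary time-invariant codes suffice. The known hardness results use larger demands or more general codes. Scalar linear solvability is NP-hard [6] and encodes arbitrary polynomial systems [7] when the number of messages grows. Kamath *et al.* [8] reduce $k$ sessions to two, but at rates $(k-1,k)$. The undecidability results of Li [9] and Kühne and Yashfe [10] concern general alphabets or vector spaces of unbounded dimension. For networks with delay, Prasad and Rajan [11] gave examples in which delays help or hurt. Gains from time-varying relay coefficients are also known in two-hop wireless networks [12].

We show that link delays alone produce such hardness, with scalar linear codes and two or three unit-capacity sessions. All the results assume memoryless scalar linear intermediate nodes.

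- Any system of polynomial difference equations with integer coefficients is encoded in a two-session network (Theorem 1). The topology is fixed, apart from the number and delays of parallel routes.
- For time-invariant LEKs we prove the following.
  1) In one network they give sum rate at most 1 over every finite field, while binary LEKs of period two give sum rate 2 (Theorem 2).
  2) For two sessions, the zero-interference and invertibility conditions of [1], [2] are NP-complete over every fixed finite field (Theorem 3).
- For time-varying LEKs we prove the following.
  1) The rate pair $(1,1)$ can require a field and a period of tower size (Theorem 4).
  2) In fixed characteristic, rate one for all sessions has a test that does not involve the block length. Tower time is sufficient, and it is necessary already for two sessions (Theorem 5).
  3) In fixed characteristic, no algorithm decides whether a three-session network achieves $(1,1,R_3)$ for some $R_3>0$ (Theorem 6).

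The main new step is Theorem 1. Its use of orthogonality relations to express arithmetic is in the spirit of von Staudt's constructions and of [7]. The applications borrow three further ideas. Pogudin, Scanlon and Wibmer [13] simulated computations by difference equations and obtained undecidability in characteristic zero. Nested counters are the method of Meyer and Stockmeyer [14]. The algorithm in Theorem 5 rests on the effective difference Nullstellensatz of Ovchinnikov, Pogudin and Scanlon [15].

Section II sets up the model. Section III contains the encoding, and Section IV draws the consequences. Section V discusses the limits of the results. The longer proofs are in the appendices.

*Notations:* Sequences are indexed by $\mathbb Z$, and $(\sigma x)(t)=x(t-1)$. An *operator* is a finite sum $F=\sum_s f_sD^s$, where each $f_s$ is a sequence over a field. It acts by $(FX)(t)=\sum_s f_s(t)X(t-s)$, so $Df=\sigma(f)D$. We also view $F$ as a $\mathbb Z\times\mathbb Z$ matrix. Its term of degree $s$ is $[F]_s=f_sD^s$. This term is a *unit* if $f_s$ has no zero entry. If a product of terms is a unit, so is each factor. An operator is *supported on* a set if its terms of all other degrees vanish. "Period $\tau$" does not mean least period. Finally, $\mathrm{tow}(0)=1$ and $\mathrm{tow}(m+1)=2^{\mathrm{tow}(m)}$.

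## II. SYSTEM MODEL

We use the model of [2, Sec. II-A]. A network is a directed acyclic graph with unit-delay links, each carrying one field symbol per slot. Longer delays are represented by chains of links. Session $i$ runs from source $S_i$ to destination $D_i$. The source has a single incident link, which carries the input sequence $X_i$. The destination has a single incident link, which carries the output sequence $Y_i$.

The symbol on a non-source link at time $t+1$ is a linear combination of the symbols entering its tail at time $t$. The coefficients are the LEKs $\underline\varepsilon^{(t)}$. A *code* is a sequence $(\underline\varepsilon^{(t)})_{t\in\mathbb Z}$, and it is *time-invariant* if it has period 1. A code gives

$$Y_j=\sum_i M_{ij}X_i .$$

The operators $M_{ij}$ are supported on $\{0,\dots,\Delta\}$, where $\Delta$ is the largest path delay. Each of their entries is a polynomial in finitely many LEKs.

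A code is *feasible* if $M_{ij}=0$ for $i\ne j$ and each $M_{jj}$ has a unit as its lowest nonzero term. Each destination then recovers its input with a fixed delay, by successive subtraction. For time-invariant codes, these are the zero-interference and invertibility conditions of [2, Lemma 1].

A code is *clean* if $M_{12}=M_{21}=0$ and neither $M_{11}$ nor $M_{22}$ has a zero row or column. Every feasible code is clean.

### A. Achievable Rates

A *scheme* of length $n$ consists of a finite field $\mathbb F_q$, a code over it, and arbitrary encoders and decoders. The messages are independent and uniform. Inputs vanish outside the slots $0,\dots,n-1$, and each destination reads its whole output. A session with $q^{nR}$ messages has rate $R$.

A tuple $(R_i)$ is *achievable* if there are schemes with $n\to\infty$, vanishing error probability and rates at least $R_i-o(1)$. We add "over $\mathbb F_q$", "in characteristic $p$" or "with period $\tau$" if all the schemes have that property. Cyclic prefixes, transforms and alignment precoders are particular encoders and decoders.

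Let $M_{ij}^{[n]}$ consist of columns $0,\dots,n-1$ of $M_{ij}$.

*Lemma 1:* Schemes that achieve $(R_i)$ satisfy, for $i\neq j$,

$$\operatorname{rank}M_{jj}^{[n]}\ge nR_j-o(n),\qquad \operatorname{rank}M_{ij}^{[n]}\le n(2-R_i-R_j)+o(n).$$

*Proof:* See Appendix A. ∎

*Lemma 2:* Suppose that a tuple with $R_1=R_2=1$ is achievable. Then there is a clean code over some field, possibly infinite, with the following properties.

1) If the schemes are over $\mathbb F_q$, so is the code. If they have period $\tau$, so does the code.
2) If there is a third session and $R_3>1/T$ for a given positive integer $T$, then $M_{33}$ has two distinct nonzero columns at distance less than $T$.

*Proof:* See Appendix B. ∎

## III. ENCODING DIFFERENCE EQUATIONS IN LINK DELAYS

A *rule* is a Boolean combination of equations built from unknown sequences using $0,1,+,-,\times,\sigma$ and $\sigma^{-1}$. A *system* $\Sigma$ is a finite set of rules, and its size is their total length. A *solution* over a field satisfies every rule at every time $t\in\mathbb Z$.

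We first describe a network that constrains one product of two operators. We then show that one product can express any system.

### A. A Network That Constrains a Product

Let $\mathcal A,\mathcal B,\mathcal Z$ be finite sets of integers with $0\in\mathcal A\cap\mathcal B$. The network $\mathcal G(\mathcal A,\mathcal B,\mathcal Z)$ has six node-disjoint links called *trunks*. These are the source links $s_1,s_2$, two inner links $e,h$, and the destination links $d_1,d_2$. A *branch* from trunk $u$ to trunk $v$ is a chain of new links from the head of $u$ to the tail of $v$. There is one branch for each nominal delay in Table I. The topology is the grail of [4], [5] with one additional side route.

TABLE I. BRANCHES OF $\mathcal G(\mathcal A,\mathcal B,\mathcal Z)$

| Trunks | Nominal delays | Operator |
|---|---|---|
| $s_1\to e$ | $\{0\}$ | $Q_1$ |
| $s_2\to e$ | $\{0\}$ | $Q_2$ |
| $s_1\to h$ | $\{0\}$ | $U$ |
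| $e\to h$ | $\mathcal A$ | $A$ |
| $h\to d_1$ | $\mathcal B$ | $B$ |
| $e\to d_1$ | $(\mathcal A+\mathcal B)\setminus\mathcal Z$ | $V$ |
| $h\to d_2$ | $\{0\}$ | $C$ |
| $s_1\to d_2$ | $\mathcal A\setminus\{0\}$ | $W$ |

Nominal delays may be negative. To realize them, give $s_i,e,h,d_j$ the levels $0,1,3,4$. Let $\Lambda$ be 2 plus the largest absolute nominal delay. A branch of nominal delay $\delta$ that rises by $l$ levels has $\delta+l\Lambda-1$ links. The actual delay from trunk to trunk is then $\delta+l\Lambda$.

On each trunk, move the time origin by $\Lambda$ times its level. A branch now acts as $\gamma D^\delta$, where the sequence $\gamma$ is the product of the LEKs along it. Distinct branches share no LEK, so these sequences can be chosen freely. The change of origin affects neither feasibility nor cleanness.

Summing parallel branches gives the operators in Table I, and

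$$
\begin{aligned}
M_{21}&=(V+BA)Q_2, & M_{11}&=(V+BA)Q_1+BU,\\
M_{22}&=CAQ_2, & M_{12}&=C(U+AQ_1)+W.
\end{aligned}\tag{1}
$$

Call a pair $(A,B)$, supported on $\mathcal A$ and $\mathcal B$ respectively, *admissible* if

$$[A]_0\text{ is a unit},\qquad B\text{ has no zero row},\qquad [BA]_s=0\quad(s\in\mathcal Z).\tag{2}$$

*Lemma 3:* In a clean code, $(A,B)$ is admissible. Conversely, every admissible pair arises from a code with $M_{12}=M_{21}=0$, $M_{11}=-B[A]_0$ and $M_{22}=A$. Both directions preserve the field and periods.

*Proof:* See Appendix C. ∎

### B. From a System to a Product

A *bilinear system* has unknown operators of two kinds, *left* and *right*. Each has a prescribed support containing 0. The support lies in $\{-1,0,1,2\}$ for a left unknown and in $\{0,1,2\}$ for a right unknown. The constraints have the form

$$[\Psi\Phi]_s=0,\qquad \Psi\text{ left},\quad\Phi\text{ right},\quad s\in\{0,1,2\}.$$

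A solution must also have a unit as the degree-0 term of every unknown. The replacements $\Psi\mapsto[\Psi]_0^{-1}\Psi$ and $\Phi\mapsto\Phi[\Phi]_0^{-1}$ preserve the constraints. We may therefore *normalize* a solution so that all these terms equal 1.

*Lemma 4:* A system $\Sigma$ of size $m$ can be converted in polynomial time into a bilinear system with $O(m)$ unknowns. These include a right unknown $\Phi_x$, supported on $\{0,1\}$, for each unknown $x$ of $\Sigma$. The following hold over every field, with periods preserved.

1) In a normalized solution, $\Phi_x=1+xz$ for a common unit $z$ of degree 1, and the sequences $x$ solve $\Sigma$.
2) Every solution of $\Sigma$ arises in this way, with $z=D$.

*Proof:* See Appendix D. ∎

The conditions (2) require only one term to be a unit, and they constrain only one product. We now choose delays that separate all the products of a bilinear system and pass the unit property from each unknown to the next.

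List the unknowns as $G_1,\dots,G_N$. If $G_i$ is a right unknown, let $\mathcal A_i$ be its support and put $\mathcal B_i=\{0\}$. If it is a left unknown, let $\mathcal B_i$ be its support and put $\mathcal A_i=\{0\}$. Set

$$\rho_j=10(2N+j),\qquad \lambda_0=0,\qquad \lambda_i=-(\rho_1+\dots+\rho_i),$$

and define

$$
\begin{aligned}
\mathcal B&=\{0\}\cup\bigcup_{j=1}^N(\rho_j+\mathcal B_j),\qquad
\mathcal A=\mathcal B\cup\bigcup_{i=1}^N(\lambda_i+\mathcal A_i),\\
\mathcal Z&=(\mathcal B\setminus\{0\})\cup\{\lambda_0,\dots,\lambda_{N-1}\}\cup\{\rho_j+\lambda_i+s:\ [G_jG_i]_s=0\text{ is a constraint}\}.
\end{aligned}\tag{3}
$$

Operators supported on $\mathcal A$ and $\mathcal B$ decompose uniquely as

$$A=A_0+A'+\sum_{i=1}^N A_iD^{\lambda_i},\qquad B=B_0+\sum_{j=1}^N D^{\rho_j}B_j.\tag{4}$$

Here $A_0,B_0$ have degree 0, and $A',A_i,B_j$ are supported on $\mathcal B\setminus\{0\},\mathcal A_i,\mathcal B_j$ respectively.

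*Lemma 5:* If $(A,B)$ is admissible for (3), then the bilinear system is solved by $G_i=A_i$ for right unknowns and $G_j=B_j$ for left unknowns. Conversely, a normalized solution gives an admissible pair with $A_0=1$, with $A_i=G_i$ for right unknowns, and with units as the lowest terms of $A$ and $B$. Both directions preserve the field and periods.

*Proof:* See Appendix E. ∎

Let $\mathcal G_\Sigma$ be the network given by (3).

*Theorem 1:* For a system $\Sigma$ of size $m$, the two-session network $\mathcal G_\Sigma$ has $O(m^4)$ links and can be constructed in polynomial time. For every field $\mathbb F$, the following are equivalent.

1) $\Sigma$ has a solution over $\mathbb F$.
2) $\mathcal G_\Sigma$ has a feasible code over $\mathbb F$.
3) $\mathcal G_\Sigma$ has a clean code over $\mathbb F$.

For finite $\mathbb F$, they are also equivalent to achievability of $(1,1)$ over $\mathbb F$. The equivalences remain true if a period $\tau$ is imposed throughout.

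*Proof:* There are $O(N^2)$ branches of length $O(N^2)$, and $N=O(m)$. Lemmas 4, 5 and 3 show that 1) implies 2), which in turn implies 3). The other directions of these lemmas show that 3) implies 1). A feasible code over a finite field achieves $(1,1)$, and Lemma 2 leads from achievability to 3). ∎

*Remark 1:* If each branch is drawn as one link with an integer delay, then $\mathcal G_\Sigma$ has twelve nodes for every $\Sigma$. All four source-destination min-cuts equal 1.

*Example 1:* The rule $x=\sigma x+1$ has a solution of period two over $\mathbb F_2$. It has no constant solution over any field. Its network therefore has a feasible binary code of period two, but no clean time-invariant code over any field.

## IV. TWO AND THREE UNICAST SESSIONS WITH DELAYS

### A. Time-Invariant LEKs

*Theorem 2:* In the network of Example 1, binary LEKs of period two achieve $(1,1)$. For arbitrary finite fields, encoders and decoders:

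1) time-invariant LEKs give $R_1+R_2\le1$;
2) LEKs that are constant on consecutive blocks of $k>\Delta$ slots give $R_1+R_2\le \frac53+\frac{\Delta}{3k}$.

*Proof:* See Appendix F. ∎

*Remark 2:* The first bound covers the transform approach of [2] with any precoding. A factor of two is the largest possible loss for two sessions, since one session alone can be routed at rate one. The second bound covers the block time-varying LEKs of [3].

*Theorem 3:* For every fixed $q$, it is NP-complete to decide whether a two-session network has a feasible time-invariant code over $\mathbb F_q$.

*Proof:* Given the LEKs, the polynomials $M_{ij}(D)$ can be computed link by link in polynomial time. For hardness, replace each variable of a Boolean formula by an equation $x_i=0$. The resulting rule has a constant solution over $\mathbb F_q$ exactly when the formula is satisfiable. Apply Theorem 1 with $\tau=1$. ∎

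### B. Time-Varying LEKs

A *$T$-clock* is the indicator sequence of one residue class modulo $T$. A *bit sequence* has all its entries in $\{0,1\}$.

*Lemma 6:* Fix a prime $p$. There are systems, independent of $T$, with the following properties whenever the field has characteristic $p$ and their unknown $c$ is a $T$-clock.

1) The *delay system* forces two bit sequences to satisfy $b'=\sigma^Tb$. It also forces the field to have at least $p^T$ elements.
2) The *counter system* contains a delay system and forces an unknown $c'$ to be a $T2^T$-clock, with $c=1$ wherever $c'=1$.

Both can be satisfied over $\mathbb F_{p^l}$ for every $l\ge T$. In 1), $b$ may be any bit sequence. In 2), the solution can be taken to have period $T2^T$.

*Proof:* See Appendix G. ∎

*Theorem 4:* Fix a prime $p$. For every $m\ge1$ there is a two-session network with $O(m^4)$ links such that:

1) it has a feasible periodic code over a finite field of characteristic $p$;
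2) if $(1,1)$ is achievable over $\mathbb F_q$, then $q\ge\mathrm{tow}(m)$;
3) if $(1,1)$ is achievable with period $\tau$, then $\tau\ge\mathrm{tow}(m)$.

*Proof:* Impose the rules $p\cdot1=0$ and $c_0=1$. Connect $m$ counter systems in series, with the $k$th taking $c_{k-1}$ to $c_k$. This system has size $O(m)$. In every solution, $c_k$ is a $T_k$-clock, where

$$T_0=1,\qquad T_k=T_{k-1}2^{T_{k-1}}\ge\mathrm{tow}(k).\tag{5}$$

Every period is thus a multiple of $T_m$, and the field has at least $p^{T_{m-1}}\ge\mathrm{tow}(m)$ elements. A solution of period $T_m$ exists over the field with $p^{T_{m-1}}$ elements. Theorem 1 and Lemma 2 transfer these facts to the network. ∎

The next theorem lets the LEKs range over all finite extensions of $\mathbb F_p$, as in [2, Sec. IV-B].

*Theorem 5:* Fix a prime $p$. For a network with $L$ links and any number of sessions, achievability of $(1,\dots,1)$ in characteristic $p$ is decidable in time $\mathrm{tow}(L^{O(1)})$. Conversely, every language decidable in time $\mathrm{tow}(l^{O(1)})$ on inputs of length $l$ reduces in polynomial time to the two-session case. In particular, no tower of fixed height bounds the time needed for two sessions.

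*Proof:* See Appendix H. ∎

### C. Three Sessions

A two-counter machine has finitely many states and two nonnegative counters. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. Halting from zero counters is undecidable [16]. We assume that the start and halting states differ and that no instruction leads to the start state. Let $T$ be the number of configurations in the run from zero counters, with $T=\infty$ if it never halts.

*Theorem 6:* From a two-counter machine one can construct a three-source three-destination network, with all nine min-cuts equal to 1, such that for every prime $p$,

$$\max\{R_3:\ (1,1,R_3)\text{ is achievable in characteristic }p\}=\frac1T .$$

Here $1/\infty=0$. Hence, in each fixed characteristic, it is undecidable whether $(1,1,R_3)$ is achievable for some $R_3>0$.

*Proof:* See Appendix I. ∎

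*Remark 3:* The positive values of this maximum have no positive computable lower bound in terms of the number of links. Such a bound would limit the running time of every halting machine.

## V. DISCUSSION

The dependence on the block length in the time-varying tests of [2], [3] reflects a difficulty of the problem itself. At rate one for every session it can be removed, at tower cost. For the question whether a third session can join two sessions of rate one, it cannot be removed.

The results have three limits. First, they concern memoryless scalar linear nodes. With buffers, the two-session networks above reduce to the delay-free grail. Second, Theorems 4–6 require two sessions to have rate exactly one. Repeating $k$ input slots of a feasible code with a guard of $\Delta$ slots gives rate $k/(k+\Delta)$ with period $k+\Delta$. The gap in Theorem 2, by contrast, is a constant. Third, Theorem 6 uses fields of unbounded size, and it does not settle the complexity of the symmetric rate $1/2$ studied in [2].

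It remains open whether some exact rate question is undecidable for two sessions in this model.

## APPENDIX A
## PROOF OF LEMMA 1

Take logarithms to base $q$. Fano's inequality gives $I(X_j;Y_j)\ge nR_j-o(n)$, uniformly in $q$. Since the inputs are independent,

$$I(X_j;Y_j)\le H(M_{jj}X_j)\le\operatorname{rank}M_{jj}^{[n]}.$$

This proves the first bound.

For $i\ne j$, conditioning on all inputs except $X_i$ gives

$$H(Y_j\mid X_j)\ge H(M_{ij}X_i)\ge H(X_i)-n+\operatorname{rank}M_{ij}^{[n]}.$$

Also, $H(X_i)\ge nR_i-o(n)$ and $H(Y_j)\le n+\Delta$. Substitution in $I(X_j;Y_j)=H(Y_j)-H(Y_j\mid X_j)$ proves the second bound. ∎

## APPENDIX B
## PROOF OF LEMMA 2

Call $t\in[0,n)$ *bad* if column $t$ of $M_{12}$ or $M_{21}$ is nonzero, or if row or column $t$ of $M_{11}$ or $M_{22}$ is zero.

Columns whose indices are congruent modulo $\Delta+1$ have disjoint supports. The number of nonzero columns of $M_{ij}^{[n]}$ is therefore at most $\Delta+1$ times its rank. For $j=1,2$, Lemma 1 shows that $M_{jj}^{[n]}$ has rank $n-o(n)$, and its nonzero rows lie in $[0,n+\Delta)$. The two cross matrices have rank $o(n)$. Hence only $o(n)$ times are bad.

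Let $r_n\to\infty$ slowly enough that, for all but $o(n)$ times $t$, the interval $[t-r_n,t+r_n]$ lies in $[0,n)$ and contains no bad time. Choose such a time $t_n$.

In case 2), $M_{33}^{[n]}$ has at least $nR_3-o(n)$ nonzero columns. At most $n/T+1$ of them are not followed by another at distance less than $T$. Since $R_3>1/T$, we can choose $t_n$ so that column $t_n$ and one of the next $T-1$ columns are nonzero.

Shift the $n$th code so that $t_n$ becomes 0. Take the ultraproduct of the fields and the LEKs along a nonprincipal ultrafilter. For each fixed $t$, the assertion that $t$ is not bad is a Boolean combination of polynomial equations in finitely many LEKs. It holds for all large $n$, and hence in the ultraproduct by Łoś's theorem. The same applies to periodicity and to the assertion about $M_{33}$. Finally, an ultrapower of $\mathbb F_q$ is $\mathbb F_q$. ∎

## APPENDIX C
## PROOF OF LEMMA 3

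Let the code be clean, and use (1). Since $M_{22}=CAQ_2$ has no zero row or column, $C$ and $Q_2$ are units. Then $M_{21}=0$ gives $V+BA=0$. The support of $V$ avoids $\mathcal Z$, so $[BA]_s=0$ for $s\in\mathcal Z$.

It follows that $M_{11}=BU$. Thus $U$ is a unit and $B$ has no zero row. Since $W$ has no term of degree 0, the equation $[M_{12}]_0=0$ gives $[A]_0Q_1=-U$. Hence $[A]_0$ is a unit.

For the converse, take

$$Q_1=Q_2=C=1,\qquad U=-[A]_0,\qquad V=-BA,\qquad W=[A]_0-A.$$

These operators have the required supports, and (1) gives the stated transfer operators. On each branch, put the required sequence in one LEK and set the others to 1. Neither direction changes the field or destroys a period. ∎

## APPENDIX D
## PROOF OF LEMMA 4

*Step 1: Normal form.* For each equation $F=0$ inside a rule, add an unknown $u$ and impose

$$F(1-Fu)=0,\qquad u(1-Fu)=0.$$

These determine $u$, and $Fu$ is the indicator of $F\ne0$. Negation and conjunction of indicators are given by $1-a$ and $ab$. Every rule thus becomes a polynomial equation.

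Next we reduce to equations of the form

$$\sum_{k=1}^{l}x_k\,\sigma(y_k)=0,\tag{6}$$

where each $x_k,y_k$ is an unknown or the constant 1. The equation $\nu\sigma(1)+1\sigma(1)=0$ defines $\nu=-1$. The relations $u=x+y$, $u=x\sigma(y)$ and $u=0$ are expressed by

$$u\sigma(\nu)+x\sigma(1)+y\sigma(1)=0,\qquad u\sigma(\nu)+x\sigma(y)=0,\qquad u\sigma(1)=0.$$

With $x=1$, the second relation provides shifts in both directions. It then provides products, since $xy=x\sigma(\sigma^{-1}y)$. Naming all subexpressions gives a system of equations (6) of size $O(m)$. The added sequences are shift-invariant functions of the original ones, with values in the same field.

*Step 2: Variables.* For each $x$ that is an unknown or the constant 1, introduce a right unknown $\Phi_x$ and a left unknown $\Psi_x$, supported on $\{0,1\}$. Introduce also a left unknown $\Psi_*$ supported on $\{-1,0\}$. Impose

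$$[\Psi_*\Phi_1]_0=0,\qquad[\Psi_x\Phi_x]_1=0.$$

Consider normalized unknowns, and put $z=[\Phi_1]_1$. The first constraint reads $1+[\Psi_*]_{-1}z=0$. It can be satisfied exactly when $z$ is a unit. There is then a unique sequence $x$ with $\Phi_x=1+xz$, and the second constraint says that $\Psi_x=1-xz$. Note that $zy=\sigma(y)z$ for every sequence $y$.

*Step 3: Equations.* For term $k$ of an equation (6), introduce a right unknown $\Phi^{(k)}$ and a left unknown $\Psi^{(k)}$, supported on $\{0,1,2\}$. Introduce also a right unknown $\bar\Phi^{(k)}$ and a left unknown $\bar\Psi^{(k)}$, supported on $\{0,2\}$. With $k$ taken modulo $l$, impose

$$[\Psi_{y_k}\Phi^{(k)}]_1=[\Psi^{(k)}\Phi_{x_k}]_1=0,\tag{7}$$

$$[\Psi^{(k)}\bar\Phi^{(k)}]_2=[\bar\Psi^{(k)}\bar\Phi^{(k)}]_2=[\bar\Psi^{(k)}\Phi^{(k+1)}]_2=0,\tag{8}$$

$$[\Psi^{(k)}\Phi^{(k)}]_2=0.\tag{9}$$

Write $\xi_k=[\Phi^{(k)}]_2$. The constraints (7) say that $[\Phi^{(k)}]_1=y_kz$ and $[\Psi^{(k)}]_1=-x_kz$. The constraints (8) say that

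$$[\bar\Phi^{(k)}]_2=\xi_{k+1},\qquad[\Psi^{(k)}]_2=[\bar\Psi^{(k)}]_2=-\xi_{k+1}.$$

Hence (9) becomes

$$\xi_k-\xi_{k+1}=x_kz\,y_kz=x_k\sigma(y_k)z^2.$$

Summing over $k$ gives (6). Conversely, given a solution of (6), take $z=D$ and $\xi_1=0$, and define the other $\xi_k$ by this recurrence. All the operations preserve the field and commute with time shifts. ∎

## APPENDIX E
## PROOF OF LEMMA 5

Write $A'=\sum_k A'_k$, where $A'_k$ is supported on $\rho_k+\mathcal B_k$. Expanding $BA$ by (4) gives the summands in Table II.

TABLE II. SUMMANDS OF $BA$, WITH $1\le j,k\le N$

| Summand | Range of $i$ | Centre |
|---|---|---|
| $B_0A_iD^{\lambda_i}$ | $0\le i\le N$ | $\lambda_i$ |
| $D^{\rho_j}B_jA_iD^{\lambda_i}$ | $1\le i\le N$ | $\lambda_{i-1}+10(j-i)$ |
| $D^{\rho_j}B_jA_0+B_0A'_j$ | | $\rho_j$ |
| $D^{\rho_j}B_jA'_k$ | | $\rho_j+\rho_k$ |

The degrees in a summand lie between its centre minus 2 and its centre plus 4. The centres are multiples of 10, so summands with different centres do not overlap.

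The $\lambda_i$ are more than $20N$ apart, while $|10(j-i)|<10N$. All centres in the first two rows are below $10N$. Those in the third row lie in $(20N,30N]$, and those in the fourth exceed $40N$. Outside the fourth row, the only coincidences are therefore between $B_0A_{i-1}D^{\lambda_{i-1}}$ and $D^{\rho_i}B_iA_iD^{\lambda_i}$. The fourth row does not meet $\mathcal Z$.

One of $A_i,B_i$ is supported on $\{0\}$, so $[B_iA_i]_0=[B_i]_0[A_i]_0$. Vanishing of $BA$ on the three parts of $\mathcal Z$ is thus equivalent to

$$(B-B_0)A_0+B_0A'=0,\tag{10}$$

$$B_0[A_{i-1}]_0D^{\lambda_{i-1}}+D^{\rho_i}[B_i]_0[A_i]_0D^{\lambda_i}=0\qquad(1\le i\le N),\tag{11}$$

$$[B_jA_i]_s=0\quad\text{for each constraint }[G_jG_i]_s=0.\tag{12}$$

Suppose that $(A,B)$ is admissible. Then $A_0$ is a unit, and (10) gives

$$B=B_0(1-A'A_0^{-1}).$$

A zero entry of the sequence $B_0$ would give a zero row of $B$. Hence $B_0$ is a unit. Induction in (11) now shows that all $[A_i]_0$ and $[B_i]_0$ are units. Together with (12), this solves the bilinear system. We record for Appendix I that

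$$\lambda_N\notin\mathcal Z,\qquad[BA]_{\lambda_N}=B_0[A_N]_0D^{\lambda_N}\text{ is a unit}.\tag{13}$$

Conversely, take a normalized solution and put $A_0=B_0=1$. Put $(A_i,B_i)=(G_i,-1)$ for a right unknown and $(A_i,B_i)=(1,-G_i)$ for a left unknown. Finally, put $A'=1-B$. Then (10)–(12) hold. The lowest terms of $A$ and $B$ are $D^{\lambda_N}$ and 1, so the pair is admissible. Both constructions preserve the field and periods. ∎

## APPENDIX F
## PROOF OF THEOREM 2

Example 1 gives the binary code. It also shows that every time-invariant code has one of four failures:

$$M_{11}=0,\qquad M_{22}=0,\qquad M_{12}\ne0,\qquad M_{21}\ne0.$$

For 1), pass to a subsequence of schemes with the same failure. If $M_{jj}=0$, then $R_j=0$ and the other rate is at most 1. If $M_{ij}\neq0$ with $i\ne j$, its columns are shifts of a nonzero polynomial. Thus $M_{ij}^{[n]}$ has rank $n$, and Lemma 1 gives $R_1+R_2\le1$.

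For 2), consider a complete block inside $[0,n)$. Its first $k-\Delta$ columns agree with those of a time-invariant code and are supported inside the block. The block therefore contributes at least $k-\Delta$ to

$$\operatorname{rank}M_{12}^{[n]}+\operatorname{rank}M_{21}^{[n]}+\dim\ker M_{11}^{[n]}+\dim\ker M_{22}^{[n]}.$$

There are at least $n/k-2$ complete blocks. By Lemma 1, the sum is at most $3n(2-R_1-R_2)+o(n)$. Dividing by $n$ proves the bound. ∎

## APPENDIX G
## PROOF OF LEMMA 6

Call the $T$ slots beginning at a time with $c=1$ a *frame*.

*Delay system.* Require $b,b'$ to be bit sequences. Introduce unknowns $g,y,a,a',r$ and impose

$$g=\sigma g,\qquad a=b+(1-c)g\,\sigma a,\qquad a'=b'+(1-c)g\,\sigma a',$$

together with the following rules.

- If $c=1$, then $y=g$, $r=\sigma a$ and $\sigma a'=\sigma r$.
- If $c=0$, then $y=(\sigma y)^p$, $y\ne g$ and $r=\sigma r$.

The sequence $g$ is constant. The rules for $y$ say that $g^{p^s}\ne g$ for $1\le s<T$. Thus $g$ is transcendental or has degree at least $T$ over $\mathbb F_p$. In either case $1,g,\dots,g^{T-1}$ are linearly independent over $\mathbb F_p$, and the field has at least $p^T$ elements.

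At the end of a frame starting at $t_0$, the value of $a$ is

$$\sum_{s=0}^{T-1}b(t_0+s)\,g^{T-1-s}.$$

This value determines the frame of $b$, and the same holds for $a'$ and $b'$. The sequence $r$ stores the final value of $a$ throughout the next frame. The rule $\sigma a'=\sigma r$ then says that each frame of $b'$ equals the preceding frame of $b$. Hence $b'=\sigma^Tb$.

Conversely, take any bit sequence $b$, put $b'=\sigma^Tb$, and choose $g$ of degree at least $T$. The recurrences define $y,a,a',r$, and all the rules hold. These sequences have every period common to $b$ and $c$.

*Counter system.* Add a carry $\kappa$, with $\kappa=1$ if $c=1$ and $\kappa=\sigma(\kappa b')$ if $c=0$. Impose

$$b=b'+\kappa-2\kappa b',\qquad c'=c\,\sigma(\kappa b').$$

Read each frame as a binary number, least significant bit first. These rules say that the frame of $b$ is the frame of $b'$ plus one, modulo $2^T$. The frames therefore run cyclically through all $2^T$ values. The sequence $c'$ equals 1 exactly at the start of a frame that follows an all-ones frame of $b'$. It is thus a $T2^T$-clock. Letting the frames count in this way satisfies all the rules with period $T2^T$. ∎

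## APPENDIX H
## PROOF OF THEOREM 5

*Lower bound.* Take a language as in the statement and an input of length $l$. Build a one-tape Turing machine that starts on a blank one-way tape, writes this input, and decides membership. It then stays in its accepting or rejecting configuration. Choose $m=l^{O(1)}$ so that $T=T_m$ from (5) exceeds its running time by at least 2.

Use the rules $p\cdot1=0$ and $c_0=1$, with $m+1$ counter systems, to obtain a $T$-clock $c$ and a $T2^T$-clock $c'$. Define a flag $\phi$ by $\phi=c'$ if $c=1$, and $\phi=\sigma\phi$ otherwise. It marks one frame in every $2^T$.

Represent a tape symbol, together with the state if the head is present, by several bit sequences. Pass each of these through a delay system of length $T$. Impose the following rules.

- A marked frame holds the initial configuration.
- In any other frame, the symbol at $t$ is obtained by the transition table from the delayed symbols at $t-1,t,t+1$. A neighbour across a frame boundary, recognized from $c$, counts as blank.
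- The rejecting state never occurs.

The system has polynomial size. The first two rules force the frames to list the first $2^T$ configurations cyclically. If the machine rejects, there is no solution over any field. If it accepts, there is a solution over $\mathbb F_{p^T}$. Theorem 1 and Lemma 2 complete the reduction. The last assertion of the theorem follows from the time hierarchy theorem.

*Upper bound.* Call an interval of input times *good* if its columns vanish in every $M_{ij}$ with $i\ne j$, and are linearly independent in every $M_{jj}$. We claim that $(1,\dots,1)$ is achievable in characteristic $p$ exactly when, for every $l$, some code over $\overline{\mathbb F}_p$ has a good interval of length $l$.

A good interval involves finitely many LEKs, so it gives a zero-error scheme of rate one over a finite field. Conversely, place $\lfloor n/(l+\Delta)\rfloor$ intervals of length $l$ in $[0,n)$, separated by $\Delta$ slots. Columns from different intervals have disjoint supports. Each interval that is not good contributes at least one to

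$$\sum_{i\ne j}\operatorname{rank}M_{ij}^{[n]}+\sum_j\dim\ker M_{jj}^{[n]}.$$

This sum is $o(n)$ by Lemma 1, which proves the claim.

We now express goodness by difference equations. Fix $j$ and an interval. Let $v(t)$ be column $t$ of $M_{jj}$, restricted to rows $t,\dots,t+\Delta$. Consider the combinations of earlier columns of the interval that vanish in all rows before $t$. Let $\mathcal W(t)$ be the space of their restrictions to rows $t,\dots,t+\Delta$.

The columns are independent exactly when $v(t)\notin\mathcal W(t)$ throughout the interval. The space $\mathcal W$ starts at zero. To obtain $\mathcal W(t+1)$, take the vectors of $\mathcal W(t)+\langle v(t)\rangle$ with first entry zero, delete that entry and append a zero.

Introduce unknown matrix sequences $\Omega$ and $\Gamma$, of sizes $(\Delta+1)\times(\Delta+1)$ and $(\Delta+1)\times(\Delta+2)$. Introduce also a row $\theta$ and a column $\eta$. Put $J=[\,\Omega(t)\ \ v(t)\,]$. Let $J_0$ be its first row, and obtain $J'$ from $J$ by deleting that row and appending a zero row. Impose

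$$\theta(t)\Omega(t)=0,\qquad\theta(t)v(t)=1,\qquad J'=\Omega(t+1)\Gamma(t)+\eta(t)J_0.\tag{14}$$

The first two equations can be satisfied exactly when $v(t)$ is outside the column span of $\Omega(t)$. The third can be satisfied exactly when the span of $\Omega(t+1)$ contains $J'(\ker J_0)$.

If (14) holds on the interval, induction shows that the span of $\Omega(t)$ contains $\mathcal W(t)$. The columns are then independent. Conversely, if they are independent, choose $\Omega(t)$ to span $\mathcal W(t)$.

Take (14) for every $j$, and add the equations saying that column $t$ of each cross operator vanishes. The resulting system, with the LEKs among its unknowns, can be satisfied at $l$ consecutive times exactly when a good interval of length $l$ exists.

We use [15, Theorem 3.1], which holds in every characteristic. Suppose that the equations of a difference system at one time define an affine variety of dimension $d$ and degree $\delta$. Put

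$$\beta(0,\delta)=\delta+1,\qquad\beta(1,\delta)=\frac{\delta^3}{6}+\frac{\delta^2}{2}+\frac{4\delta}{3}+1,$$

$$\beta(d,\delta)=\beta(d-1,\delta)+\delta^{\beta(d-1,\delta)}\qquad(d>1).$$

The theorem states that the first $\beta(d,\delta)$ shifts are consistent as polynomial equations exactly when the system has a solution in a difference ring containing the ground field. In that case every finite set of shifts is consistent. For the ground field $\mathbb F_p$, each such set then has a solution over $\overline{\mathbb F}_p$.

Our equations at one time have $L^{O(1)}$ variables and degree $L^{O(1)}$. Thus $d\le L^{O(1)}$, and Bézout's inequality gives $\delta\le2^{L^{O(1)}}$. It suffices to test the consistency of $\mathrm{tow}(L^{O(1)})$ consecutive shifts. The ordinary effective Nullstellensatz does this at the cost of a bounded number of further exponentials. ∎

## APPENDIX I
## PROOF OF THEOREM 6

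*The system.* Add to the machine an unreachable idle state, which is followed only by itself. Represent the state by bit sequences, exactly one of which equals 1 at each time. Let $w$ be the bit of the start state. Introduce $g,y_1,y_2$ and impose the following rules.

- Always $g=\sigma g$ and $g\ne0$. If $w=1$, then $y_1=y_2=1$.
- An increment of counter $a$ requires $y_a(t+1)=gy_a(t)$ and $y_a(t+1)\ne1$.
- A test of counter $a$ takes the zero branch and leaves $y_a$ unchanged if $y_a(t)=1$. Otherwise it takes the other branch and requires $gy_a(t+1)=y_a(t)$.
- In both cases the other counter is unchanged, and the next state is the one named by the instruction.
- The halting state is followed by the start state.

Consider a solution over any field with $w(t_0)=1$. We claim that, from $t_0$ until the halting state, the states follow the true run. Moreover, if $n_a$ is the true value of counter $a$, then

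$$y_a=g^{n_a},\qquad g^s\ne1\quad(1\le s\le n_a).$$

These assertions make every zero test correct, and each rule preserves them. The claim follows by induction. Consequently,

$$\text{distinct times with }w\ne0\text{ are at least }T\text{ apart}.\tag{15}$$

For $T=\infty$, this means that there is at most one such time.

The idle state gives a solution over $\mathbb F_p$ with $w=0$. If $T<\infty$, choose $g$ of order greater than $T$ in a finite field of characteristic $p$. Repeating the run gives a solution in which $w$ is a $T$-clock.

*The network.* Start from $\mathcal G_\Sigma$ for this system. Let $i$ be the index with $G_i=\Phi_w$, and put $\mu=\lambda_i+1$. Remove the branch $e\to h$ of nominal delay $\mu$. Remove also the branch $e\to d_1$ of nominal delay $\lambda_N$, which exists by (13).

Add a trunk $f$ at level 2, and source and destination trunks $s_3,d_3$ at levels 0 and 4. Add the branches of Table III.

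TABLE III. BRANCHES FOR THE THIRD SESSION

| Trunks | Nominal delay | Operator |
|---|---|---|
| $e\to f$ | $0$ | $F$ |
| $f\to d_1$ | $\lambda_N$ | $F'$ |
| $f\to h$ | $\mu$ | $F''$ |
| $s_3\to f$ | $0$ | $Q_3$ |
| $h\to d_3$ | $0$ | $C_3$ |

Finally, consider each ordered pair $a\ne b$ with $3\in\{a,b\}$. For every nominal delay of an existing path from $s_a$ to $d_b$, add a direct branch $s_a\to d_b$ with that delay. These branches can cancel $M_{ab}$, and they affect no other transfer operator. Enlarge $\Lambda$ if necessary. Every source reaches every destination, so all nine min-cuts equal 1.

Sessions 1 and 2 still obey (1), with

$$[V]_{\lambda_N}=F'F,\qquad[A]_\mu=F''F.$$

Session 3 has a unique path, and $M_{33}=C_3F''Q_3$.

*Achievability.* Take one of the solutions above, and the code given by Lemmas 3–5. Set $F=Q_3=C_3=1$, $F'=[V]_{\lambda_N}$ and $F''=[A]_\mu$. Use the direct branches to cancel all interference involving session 3. Sessions 1 and 2 have rate one, and $M_{33}=wD^\mu$. This achieves $(1,1,1/T)$, including the case $T=\infty$.

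*Converse.* Suppose that $(1,1,R_3)$ is achievable with $R_3>1/T$. Choose a finite positive integer $T'\le T$ with $R_3>1/T'$. Lemma 2 gives a clean code in which $M_{33}$, and hence $F''$, has two nonzero columns at distance less than $T'$.

The proof of Lemma 3 shows that $(A,B)$ is admissible and $V=-BA$. By (13), $F'F$ is a unit, so $F$ is a unit. Lemmas 5 and 4 give a solution of the system with

$$F''F=[A_i]_1D^{\lambda_i}=w\,z\,[A_i]_0D^{\lambda_i}.$$

All factors to the right of $w$ are units. Thus $w$ is nonzero at two distinct times less than $T'$ apart, which contradicts (15). ∎
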